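# The Rank-One Barrier for Quadratic Lyapunov Certificates in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Recent large-step analyses of scalar and rank-one matrix factorization rest on nested invariant ellipsoids. We determine when such ellipsoids exist. For a nonzero $m\times n$ target and factors of width $r$, some ellipsoid is invariant under gradient flow, or under gradient descent at some step size, if and only if $r=1$ or $m=n=1$. No assumption is made on its center, shape or size.

In all other cases the obstruction goes further. Gradient flow preserves no finite union of ellipsoids around a minimizer and no strictly convex body around the origin. We also measure the obstruction exactly. Under weight decay $\lambda\downarrow0$, the smallest flow-invariant origin-centered ellipsoids have squared circumradius $(\sigma_1^2+\dots+\sigma_k^2)/(2\lambda)+O(1)$, where $k=\min\{r,\max(m,n)\}-1$. For step sizes below $1/\sigma_1$, the least degree of a polynomial certificate in these cases is four.

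## 1 Introduction

Given a nonzero target $X\in\mathbb R^{m\times n}$, we study gradient descent (GD) and gradient flow on

$$
\mathcal R(A,B)=\tfrac12\|BA^\top-X\|_F^2,\qquad A\in\mathbb R^{n\times r},\quad B\in\mathbb R^{m\times r}.
$$

The sublevel sets of $\mathcal R$ are unbounded, and large steps need not decrease it. A convergence proof therefore needs some other way to confine the iterates.

For a scalar target, Liang and Montúfar (2025) showed that the convergence region below the stability threshold is an ellipsoid, up to a null set. Moon (2026) developed this geometry into a method: a nested family of ellipsoids, each mapped inward by GD, assigns a monotone state to the iterate. The method gives convergence and post-critical results in several rank-one models. Moon asks whether such certificates can be constructed systematically and when their dynamical axioms hold in higher dimensions.

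We determine which factorization problems admit them. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $X$, extended by zeros, and put

$$
k:=\min\{r,\max(m,n)\}-1,\qquad \Gamma:=\sigma_1^2+\dots+\sigma_k^2 .
$$

Thus $\Gamma=0$ exactly when $r=1$ or $m=n=1$. Our main result is that **an invariant ellipsoid exists if and only if $\Gamma=0$** (Theorem 2). Shrinking the step, moving the center or localizing near a minimizer does not help. When $\Gamma>0$, a finite union of ellipsoids around a minimizer fails as well, even if invariance is required only after a block of stable steps (Theorem 1).

The proof uses a feature that first appears at width two: the minimizer set contains straight lines. Invariance imposes a tangency condition where the boundary crosses this set. The lines propagate that condition until it contradicts positive definiteness.

A second argument treats convex sets around the origin. When $\Gamma>0$, it excludes convex polynomial certificates of every degree. It also shows that each $1$-strongly convex function increases at rate at least $\Gamma/2$ somewhere on every large level set (Theorem 3). The constant is optimal, and it determines how large a centered invariant ellipsoid must be under weak weight decay (Theorem 4). Without convexity, degree four suffices (Corollary 1). Appendix D discusses earlier work and the ideas taken from it.

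## 2 Preliminaries

### 2.1 Gradient dynamics and minimizers

Write $x=(A,B)$, with the Frobenius inner product, and set

$$
Y=BA^\top,\qquad E=X-Y,\qquad D=A^\top A-B^\top B .
$$

The negative gradient is $F(x)=(E^\top B,\,EA)$. A gradient step is $\mathrm{GD}_\eta(x)=x+\eta F(x)$, and gradient flow is $\dot x=F(x)$. The flow conserves $D$ and decreases $\mathcal R$. Its trajectories are bounded, because

$$
\|A^\top A+B^\top B\|^2=\|D\|^2+4\|Y\|^2. \tag{1}
$$

Invariance always means forward invariance. We may transpose the problem, and we may take $X$ diagonal after orthogonal changes of basis.

Let $\mathcal M$ be the set of global minimizers. On $\mathcal M$, the product $Y$ is a truncated singular value decomposition of $X$ (Eckart and Young, 1936), so $Y\ne0$. At every other stationary point, the Hessian $H=\nabla^2\mathcal R$ has a negative eigenvalue (Valavi et al., 2020).

At a minimizer, split a perturbation $w=(U,V)$ as $U=U_\parallel+U_\perp$ and $V=V_\parallel+V_\perp$ by projecting onto the column spaces of $A$ and $B$. Since $EA=0$ and $E^\top B=0$,

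$$
\langle w,Hw\rangle=\|V_\parallel A^\top+BU_\parallel^\top\|^2+\Big(\|V_\perp A^\top\|^2+\|BU_\perp^\top\|^2-2\langle E,V_\perp U_\perp^\top\rangle\Big). \tag{2}
$$

The two summands involve separate variables, so both are nonnegative.

### 2.2 Recent results on state-dependent certificates

An **ellipsoid** is a set $\{I\le0\}$ with nonempty interior, where $I$ is a quadratic polynomial whose homogeneous quadratic part $I^{(2)}$ is positive definite.

Following Moon (2026), a **state-dependent Lyapunov family** is a one-parameter family of sublevel sets $K_\delta$ with the following properties.

- **(A1)–(A4)** The sets are nonempty, compact and strictly nested. Their intersection is null, and every other point of their union lies on exactly one boundary $\partial K_\delta$.
- **(A5)** Above a threshold in $\delta$, we have $\mathrm{GD}_\eta(\partial K_\delta)\subseteq K_\delta$.
- **(A6)** Above that threshold, a boundary point is mapped to the boundary exactly when it is stationary.

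The family is quadratic if its members are ellipsoids with coefficients that are $C^1$ in $\delta$. Moon constructs quadratic families at $r=1$ for rank-one targets and for $X=\operatorname{diag}(\mathrm{Id}_{n-1},0)$. For general spectra at $r=1$, Moon proposes a candidate and tests it numerically.

## 3 Invariant Ellipsoids via Lines of Minimizers

### 3.1 Finite unions and multi-step certificates

Call a $C^1$ map $\Phi$ **admissible on $K$** if it fixes $\mathcal M$ pointwise and its Jacobian satisfies

$$
\Phi'(p)^t\,w\to0\quad\text{as }t\to\infty,\qquad\text{for all }p\in\mathcal M\cap K,\ w\in\operatorname{range}H(p).
$$

The time-$T$ map of gradient flow is admissible for every $T>0$. So is a finite composition of gradient steps whose sizes satisfy $0<\eta_i\|H(p)\|_{\rm op}<2$ on $\mathcal M\cap K$.

Assume $\Gamma>0$. Let $K=\bigcup_j\{I_j\le0\}$ be a finite union of ellipsoids with a minimizer $(A_0,B_0)$ in its interior. Suppose that $\Phi(K)\subseteq K$ for an admissible $\Phi$. We derive a contradiction in five steps.

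We may assume $\operatorname{rank}A_0\ge2$. Indeed, if $\operatorname{rank}B_0\ge2$, transpose the problem. Otherwise suppose both ranks are one, and transpose if necessary so that $n\ge2$. Write $A_0=\alpha y^\top$ and $B_0=\beta q^\top$, where $q^\top y\ne0$. Choose $0\ne z\perp q$ and a vector $\alpha'$ independent of $\alpha$. A small change of $A_0$ to $A_0+\varepsilon\alpha'z^\top$ raises its rank and preserves the product.

**Step 1. Lines of minimizers.** Let $\mathcal G$ be the connected group of $r\times r$ matrices with positive determinant. For $Z\in\mathcal G$, the point

$$
x(Z)=(A_0Z,\ B_0Z^{-\top})
$$

is a minimizer. If $x(Z)=(A,B)$ and $u,v\in\mathbb R^r$ are orthonormal, then

$$
x\big(Z(\mathrm{Id}+tuv^\top)\big)=x(Z)+th,\qquad h=(Auv^\top,\,-Bvu^\top). \tag{3}
$$

We call $t\mapsto Z(\mathrm{Id}+tuv^\top)$ a **shear line**.

For a polynomial $P(x)$, write $\tilde P(Z)=P(x(Z))$. This is an element of the unique factorization domain $\mathcal O=\mathbb R[Z,1/\det Z]$. We use the standard fact that the common real zeros of two coprime elements of $\mathcal O$ have codimension at least two.

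The determinant is constant on shear lines, so each $f\in\mathcal O$ restricts to a polynomial in $t$. For $f\neq0$, let $\deg f$ be the largest degree of these restrictions. The lines are parameterized by the connected analytic manifold $\mathcal G\times\mathrm{SO}(r)$, with $u,v$ the first two columns of the rotation. The largest degree is therefore attained on a dense open set of lines, and

$$
\deg(fg)=\deg f+\deg g .
$$

**Step 2. Real factors have degree two.** Let $I$ be one of the $I_j$, and let $f$ be an irreducible factor of $\tilde I$ with a zero in $\mathcal G$. We claim that $\deg f=2$.

On a shear line with $A_0Zu\ne0$, the restriction of $\tilde I$ is a quadratic with leading coefficient $I^{(2)}(h)>0$. Thus $\deg\tilde I=2$, and on every such line $f$ restricts to a nonzero polynomial of degree exactly $\deg f$. Taking such a line through a zero of $f$ excludes $\deg f=0$.

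Suppose $\deg f=1$. Then the slope $\ell(u,v)=df_Z[Zuv^\top]$ is nonzero whenever $A_0Zu\ne0$. Choose $Z$ to maximize $f$ on $\mathrm{SO}(r)$. Differentiation along $Z(uv^\top-vu^\top)$ gives $\ell(u,v)=\ell(v,u)$. Now take a plane on which $A_0Z$ is injective, and rotate an orthonormal pair in that plane from $(u,v)$ to $(v,-u)$. The slope changes sign, so it vanishes along the way. This contradiction proves the claim.

In particular, $f$ divides $\tilde I$ exactly once.

**Step 3. Tangency on a hypersurface.** Consider the distinct irreducible factors of $\prod_j\tilde I_j$. Let $\mathcal B\subset\mathcal G$ be the set where two of them vanish, or where one vanishes together with its differential. This algebraic set has codimension at least two, so $\mathcal G\setminus\mathcal B$ is dense and connected.

The open set $\Omega=\{\min_j\tilde I_j>0\}$ contains $s\,\mathrm{Id}$ for large $s$ and misses a neighborhood of $\mathrm{Id}$. It therefore has a boundary point $Z_0\in\mathcal G\setminus\mathcal B$. Exactly one factor $f$ vanishes at $Z_0$, and $df\ne0$ there.

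Call $j$ active if $\tilde I_j(Z_0)=0$. The other $\tilde I_j$ are positive near $Z_0$. By Step 2, each active $\tilde I_j$ equals $fg_j$ with $g_j(Z_0)\ne0$. These values all have the same sign, because $Z_0\in\partial\Omega$.

Let $\Sigma$ be a small piece of the hypersurface $\{f=0\}$ around $Z_0$, and let $p\in x(\Sigma)$. Differentiating $x(Z)$ across $\Sigma$ gives a vector $e$ with $\langle\nabla I_j(p),e\rangle>0$ for every active $j$. Put

$$
\nu_j=\frac{\nabla I_j(p)}{\langle\nabla I_j(p),e\rangle},\qquad \mu(w)=\min_{j\text{ active}}\langle\nu_j,w\rangle,\qquad L=\Phi'(p).
$$

Then $\mu(w+te)=\mu(w)+t$. Also $Le=e$, since $\Phi$ fixes $\mathcal M$.

If $\mu(w)<0$, then $p+tw\in K$ for small $t>0$, and invariance gives $\mu(Lw)\le0$. Apply this to $w-(\mu(w)+\varepsilon)e$ and let $\varepsilon\downarrow0$. We obtain

$$
\mu(Lw)\le\mu(w)\qquad\text{for all }w .
$$

For $w\in\operatorname{range}H(p)$, iteration gives $\mu(w)\ge0$, and likewise $\mu(-w)\ge0$. Hence every active $\nu_j$ lies in $\ker H(p)$.

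Let $\mathbb V$ be the space of pairs $(A,B)$ whose columns lie in the column spaces of $A_0$ and $B_0$, respectively. It contains every $x(Z)$. From now on, let $I$ be the restriction of one active $I_j$ to $\mathbb V$, with gradients taken in $\mathbb V$. Define the matrix-valued quadratic polynomial

$$
G(x)=\nabla_BI(x)\,A^\top+B\,\nabla_AI(x)^\top .
$$

The first summand of (2) shows that $G$ vanishes on $x(\Sigma)$. Since $\Sigma$ has codimension one, $f$ divides every entry of $\tilde G$.

**Step 4. Tangency on the whole orbit.** The entries of $\tilde G$ have degree at most two, while $\deg f=2$. Thus $\tilde G/f$ and $\tilde I/f$ are constant on shear lines. Comparing leading coefficients along (3) gives

$$
\frac{G(x)}{I(x)}=\frac{G^{(2)}(h)}{I^{(2)}(h)} \tag{4}
$$

whenever $x=x(Z)$, $I(x)\ne0$ and $h\ne0$. Here $G^{(2)}$ is the homogeneous quadratic part of $G$.

The open set $\{\tilde I<0\}$ is nonempty, because $\tilde I$ changes sign at $Z_0$. Take $x=x(Z)=(A,B)$ with $Z$ in this set, and choose orthonormal $u,v$ with $Au\ne0$. Put

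$$
h'=(Auv^\top,0),\qquad h''=(0,-Bvu^\top),\qquad x_s=(sA,B/s).
$$

Applying (4) at $x_s$ for $s$ near $1$ gives an identity of rational functions:

$$
\frac{s^2G(x_s)}{s^2I(x_s)}=\frac{G^{(2)}(s^2h'+h'')}{I^{(2)}(s^2h'+h'')} . \tag{5}
$$

We claim that this function is constant. That is immediate if $h''=0$. Otherwise $\tau\mapsto I^{(2)}(\tau h'+h'')$ is positive on $\mathbb R$, so it has two conjugate nonreal roots. A real numerator of degree at most two either vanishes at neither root or is a constant multiple of the denominator. A nonconstant entry on the right of (5) would therefore have four distinct nonreal poles in $s$.

On the left, however, the denominator is a quartic that is negative at $s=1$ and positive for large $s$. It has a real root, so it cannot have four nonreal roots. This proves the claim.

Letting $s\to\infty$ in (5) yields

$$
\frac{G(x)}{I(x)}=\frac{G^{(2)}(h')}{I^{(2)}(h')}=\frac{\nabla_BI^{(2)}(h')\,v}{I^{(2)}(h')}\,(Au)^\top .
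$$

Every row of $G(x)$ is thus a multiple of $Au$. Since $\operatorname{rank}A\ge2$, two choices of $u$ give $G(x)=0$. The rational function $\tilde G$ vanishes on an open set, and hence at every invertible $Z$.

**Step 5. Positivity.** Average over the orthogonal group:

$$
\bar I(A,B)=\int_{\mathrm O(r)}I(AO,BO)\,dO .
$$

The associated matrix polynomial is $\bar G(A,B)=\int G(AO,BO)\,dO$. By Step 4, it vanishes at $(sA_0,B_0/s)$ for all $s>0$.

In orthonormal coordinates on the two column spaces, the average has the form

$$
\bar I=\langle A,P_1A\rangle+\langle B,P_2B\rangle+2\langle B,P_3A\rangle+\text{const},\qquad P_1,P_2\succ0 .
$$

With $Y_0=B_0A_0^\top$, the vanishing of $\bar G$ reads

$$
P_2Y_0+Y_0P_1+s^2P_3A_0A_0^\top+s^{-2}B_0B_0^\top P_3=0 .
$$

The constant term gives $P_2Y_0+Y_0P_1=0$. Its inner product with $Y_0\ne0$ is strictly positive, a contradiction. We have proved the following theorem.

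**Theorem 1.** *Let $X\ne0$, $r\ge2$ and $(m,n)\ne(1,1)$. Let $K$ be a finite union of ellipsoids with a global minimizer in its interior. Then no map admissible on $K$ sends $K$ into itself.*

### 3.2 Single ellipsoids at arbitrary step sizes

For one ellipsoid, the hypothesis about an interior minimizer is automatic.

**Lemma 1.** *If $X\neq0$, every flow-invariant ellipsoid has a global minimizer in its interior.*

The proof is in Appendix A. Convexity also removes the restriction on the step size, which gives the classification.

**Theorem 2 (Existence of invariant ellipsoids).** *For $X\ne0$, the following are equivalent.*

1. *$r=1$ or $m=n=1$.*
2. *A quadratic state-dependent Lyapunov family exists for every $\eta\in(0,1/\sigma_1)$.*
3. *Some ellipsoid $K$ satisfies $\mathrm{GD}_\eta(\partial K)\subseteq K$ for some $\eta>0$.*
4. *Some ellipsoid is invariant under gradient flow.*

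*Proof.* Appendix B shows that the first statement implies the second, which plainly implies the third. Under the third, convexity gives $\langle\nabla I,F\rangle\le0$ on $\partial K$. By Nagumo's theorem (see Blanchini, 1999), this inequality is equivalent to flow invariance. Finally, Lemma 1 and Theorem 1, applied to the time-one map, show that the fourth statement implies the first. ∎

The obstruction is already present for $X=(1\ \ 0)$ and $r=2$. Thus one redundant column eliminates every quadratic certificate for this rank-one target.

## 4 Convex Certificates and the Exact Rate of Escape

### 4.1 Convex sets around the origin

Assume $\Gamma>0$, $n\ge m$ and $X$ diagonal, so that $k+1=\min(r,n)$. For $i\le k+1$, let $x_i=(a_i,b_i)$ denote the pair of factors whose only nonzero entries are $A_{ii}=a_i$ and $B_{ii}=b_i$. We omit $b_i$ if $i>m$. On sums of such pairs, the $i$th component of $F$ is $(\sigma_i-a_ib_i)(b_i,a_i)$.

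Follow a path from the origin to infinity in two stages.

1. Keep $x_{k+1}=0$, and move $x_i=t\sqrt{\sigma_i/2}\,(1,1)$ for all $i\le k$ as $t$ runs from $0$ to $1$.
2. Freeze these components. If $\sigma_{k+1}>0$, move $x_{k+1}$ radially to $\sqrt{\sigma_{k+1}}\,(1,1)$ and then to infinity along $ab=\sigma_{k+1}$. Otherwise move it to infinity along the $a$-axis.

Let $K$ be compact and convex, with the origin in its interior. Run all signed copies $\sum_i\pm x_i$ of the path together, and stop when one first reaches $\partial K$. Absorb the signs and call that point $x=\sum_ix_i$. Then $x_1\ne0$, and

$$
x-2x_i\in K\ \text{ for all }i,\qquad F(x)=\sum_i\theta_ix_i,\qquad \theta_i\ge\frac{\sigma_i}2\ \ (i\le k),\qquad\theta_{k+1}\ge0 . \tag{6}
$$

**Theorem 3.** *Assume $\Gamma>0$.*

*(1) Let $K$ be compact and convex, with the origin in its interior. Suppose that $K$ is flow-invariant, or that $\mathrm{GD}_\eta(\partial K)\subseteq K$ for some $\eta>0$. Then $\partial K$ contains a segment. In particular, $K$ is neither a finite intersection of ellipsoids nor a sublevel set of a real-analytic function on the parameter space.*

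*(2) Let $\Psi$ be $C^1$, with $\Psi-\frac12\|x\|^2$ convex. Let $v$ exceed the maximum of $\Psi$ on $\{\|x\|^2\le\sigma_1+\dots+\sigma_k\}$. Then some point with $\Psi(x)=v$ satisfies*

$$
\langle\nabla\Psi(x),F(x)\rangle\ge\frac\Gamma2,\qquad \Psi(\mathrm{GD}_\eta(x))\ge v+\frac{\eta\Gamma}2\quad\text{for all }\eta>0 .
$$

*Proof.* (1) Let $\nu$ be an outer normal at the point in (6). Then $\langle\nu,x_i\rangle\ge0$ for every $i$, while either hypothesis gives $\langle\nu,F(x)\rangle\le0$. Hence $\langle\nu,x_1\rangle=0$. The segment from $x$ to $x-2x_1$ lies in $K$ and in a supporting hyperplane, so it lies in $\partial K$.

A finite intersection of ellipsoids has no boundary segment. An analytic function that is constant on a segment is constant on the whole line, which would contradict compactness.

(2) Apply (6) to $K=\{\Psi\le v\}$. The path stops in its second stage, so $\|x_i\|^2=\sigma_i$ for $i\le k$. Strong convexity gives

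$$
v\ge\Psi(x-2x_i)\ge v-2\langle\nabla\Psi(x),x_i\rangle+2\|x_i\|^2 .
$$

Thus $\langle\nabla\Psi(x),x_i\rangle\ge\|x_i\|^2$. Multiplying by $\theta_i$ and summing proves the first inequality. The second follows by convexity. ∎

**Remark 1 (The role of the origin).** Intersections of ellipsoids can be invariant locally. Take $m=n=r$, a positive diagonal $X$, and $p=(X^{1/2},X^{1/2})$. The function $\|x-p\|^2+\max_{i,j}|E_{ij}|$ is a maximum of finitely many strongly convex quadratics. Near $p$,

$$
\dot E_{ij}=-(\sigma_i+\sigma_j)E_{ij}+O(\|x-p\|\,\|E\|),\qquad \tfrac d{dt}\|x-p\|^2=O(\|x-p\|\,\|E\|).
$$

Its small sublevel sets are therefore flow-invariant, so the hypothesis on the origin in Theorem 3(1) cannot be dropped.

### 4.2 Sharpness and weight decay

A slightly tilted ball nearly attains the bound in Theorem 3(2). For $T\ge4\sigma_1$, define

$$
\Psi_T(x)=\tfrac12\|x\|^2-\tfrac2T\langle X,BA^\top\rangle .
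$$

The eigenvalues of its Hessian lie in $[1-2\sigma_1/T,\ 1+2\sigma_1/T]$.

**Proposition 1.** *As $T\to\infty$, we have $\langle\nabla\Psi_T,F\rangle\le\Gamma/2+O(T^{-2})$ uniformly on $\{\Psi_T=T/2\}$.*

*Proof.* Put $N=\|x\|^2$ and $\Xi=(XAA^\top+BB^\top X)/N$. Differentiation gives

$$
\langle\nabla\Psi_T,F\rangle=2\big\langle X-Y,\ Y-\tfrac NT\,\Xi\big\rangle. \tag{7}
$$

Diagonalizing $AA^\top$ and $BB^\top$ writes $\Xi$ as a convex combination of two types of matrices. The first is $Xww^\top$, with $w$ a unit vector in the column space of $A$. The second is $ww^\top X$, with $w$ a unit vector in the column space of $B$. In particular, $\|\Xi\|\le\sigma_1$.

For the first type, let $\Pi$ project onto the orthogonal complement of $w$ within the column space of $A$. Then $\operatorname{rank}\Pi\le k$ and $Y=Yww^\top+Y\Pi$. Consequently,

$$
2\langle E,Y-Xww^\top\rangle=-2\|Ew\|^2+2\langle X\Pi-Y\Pi,Y\Pi\rangle\le\tfrac12\|X\Pi\|^2\le\tfrac\Gamma2 .
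$$

The second type follows by transposition. Hence $2\langle E,Y-\Xi\rangle\le\Gamma/2$.

On the level set, $N\le2T$ and $N/T=1+4\langle X,Y\rangle/T^2$. Wherever (7) is nonnegative, $\|Y\|$ is bounded by a constant depending only on $X$. At those points, replacing $N/T$ by $1$ changes (7) by $O(T^{-2})$. ∎

The functions $\Psi_T/(1-2\sigma_1/T)$ show that the constant $\Gamma/2$ is optimal, even among quadratics.

Now add the penalty $\frac\lambda2\|x\|^2$ to the loss. Let $\rho_\lambda$ be the infimum of the circumradii of origin-centered ellipsoids invariant under $\dot x=F(x)-\lambda x$. If $\Gamma=0$, the ellipsoids of Appendix B work for every $\lambda$, so $\rho_\lambda$ is bounded.

**Theorem 4 (Size of invariant ellipsoids under weight decay).** *If $\Gamma>0$, then*

$$
\frac\Gamma{2\lambda}\ \le\ \rho_\lambda^2\ \le\ \frac\Gamma{2\lambda}+O(1)\qquad\text{as }\lambda\downarrow0 .
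$$

*The lower bound holds for all $0<\lambda<\sigma_{\min}/2$, where $\sigma_{\min}$ is the least positive singular value of $X$. It also holds for origin-centered ellipsoids invariant under regularized GD at any step size.*

*Proof.* Write the ellipsoid as $\{\langle x,Px\rangle\le\rho^2\}$, where $P$ has least eigenvalue $1$. Its circumradius is $\rho$. Either form of invariance gives $\langle Px,F\rangle\le\lambda\rho^2$ on the boundary.

At the point in (6), the proof of Theorem 3(2) gives $\langle Px,x_i\rangle\ge\|x_i\|^2$. If the path stopped in its first stage, then

$$
\langle Px,F\rangle\ge\frac{\sigma_{\min}}2\sum_i\langle Px,x_i\rangle=\frac{\sigma_{\min}}2\rho^2>\lambda\rho^2,
$$

which is impossible. It therefore stops in the second stage, and $\Gamma/2\le\lambda\rho^2$.

For the upper bound, note that $\langle\nabla\Psi_T,x\rangle=T$ on $\{\Psi_T=T/2\}$. By Proposition 1, the ellipsoid $\{\Psi_T\le T/2\}$ is invariant for $T=\Gamma/(2\lambda)+1$ and small $\lambda$. Its squared circumradius is at most $T/(1-2\sigma_1/T)=T+O(1)$. ∎

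The trajectories themselves do not grow in this way. The regularized flow decreases both $\|D\|$ and the regularized loss. By (1), trajectories from a fixed bounded set stay bounded uniformly in $\lambda\in[0,1]$.

### 4.3 The least degree of a certificate

Consider the quartic $W=\mathcal R+\frac18\|D\|^2$. We use it only as a certificate, with GD still running on $\mathcal R$.

**Proposition 2.** *Let $X\ne0$ and $r\ge1$. For every $\eta\in(0,1/\sigma_1)$, the sublevel sets of $W$ sufficiently near its minimum satisfy (A1)–(A6). Moreover, each sublevel set of $W$ is invariant under $\mathrm{GD}_\eta$ for all sufficiently small $\eta$.*

The proof is in Appendix C. A polynomial of odd degree has unbounded sublevel sets. A compact quadratic sublevel set with nonempty interior is an ellipsoid. Theorem 2 and Proposition 2 therefore give the following.

**Corollary 1.** *Let $X\ne0$ and $0<\eta<1/\sigma_1$. The least degree in $x$ of a polynomial certificate whose sublevel sets satisfy (A1)–(A6) is two if $\Gamma=0$, and four if $\Gamma>0$.*

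## 5 Conclusion

For nonzero targets, quadratic certificates exist exactly at width one or for a scalar target. Elsewhere, degree four is necessary, and it suffices below the stability threshold. A polynomial certificate that covers a neighborhood of the origin must then also give up convexity. The number $\Gamma$ decides whether the obstruction is present and gives its exact size.

We have not determined whether, for $\Gamma>0$, a convex body around the origin can be invariant when flat faces are allowed. We also leave open the least degree of a certificate when $\Gamma>0$ and $\eta\ge1/\sigma_1$.

## References

- P.-A. Absil, R. Mahony and B. Andrews. Convergence of the iterates of descent methods for analytic cost functions. *SIAM J. Optim.*, 2005.
- A. A. Ahmadi and R. M. Jungers. Lower bounds on complexity of Lyapunov functions for switched linear systems. *Nonlinear Analysis: Hybrid Systems*, 2016.
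- A. A. Ahmadi, M. Krstic and P. A. Parrilo. A globally asymptotically stable polynomial vector field with no polynomial Lyapunov function. *CDC*, 2011.
- F. Blanchini. Set invariance in control. *Automatica*, 1999.
- S. S. Du, W. Hu and J. D. Lee. Algorithmic regularization in learning deep homogeneous models: Layers are automatically balanced. *NeurIPS*, 2018.
- C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1936.
- R. Ge, C. Jin and Y. Zheng. No spurious local minima in nonconvex low rank problems: A unified geometric analysis. *ICML*, 2017.
- S. Liang and G. Montúfar. Gradient descent with large step sizes: Chaos and fractal convergence region. arXiv:2509.25351, 2025.
- L. E. MacDonald and R. Vidal. Dynamics of gradient descent with large step size near a manifold of flat minima. arXiv:2607.08380, 2026.
- J. Moon. State-dependent Lyapunov analysis of rank-1 matrix factorization. arXiv:2604.26993, 2026.
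- I. Panageas and G. Piliouras. Gradient descent only converges to minimizers: Non-isolated critical points and invariant regions. *ITCS*, 2017.
- S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi and B. Recht. Low-rank solutions of linear matrix equations via Procrustes flow. *ICML*, 2016.
- H. Valavi, S. Liu and P. J. Ramadge. Revisiting the landscape of matrix factorization. *AISTATS*, 2020.
- Y. Wang, M. Chen, T. Zhao and M. Tao. Large learning rate tames homogeneity: Convergence and balancing effect. *ICLR*, 2022.
- T. Ye and S. S. Du. Global convergence of gradient descent for asymmetric low-rank matrix factorization. *NeurIPS*, 2021.
- S. Y. Zhang and G. Peyré. Global exponential convergence of two-layer linear network training. arXiv:2610.09356, 2026.

## Appendix A Proof of Lemma 1: an interior minimizer

**The Hessian kernel.** We first show that, at a minimizer, $\ker H$ is spanned by velocities of smooth curves in $\mathcal M$. We treat the two summands of (2) separately.

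Suppose the first summand vanishes, and write $U_\parallel=AC$. Subtract the velocity $(AC,-BC^\top)$ of the curve $(Ae^{tC},Be^{-tC^\top})$. What remains is $(0,V')$ with $V'A^\top=0$, which is the direction of a line of minimizers.

If $E=0$ and the second summand vanishes, then $(U_\perp,0)$ and $(0,V_\perp)$ are also directions of such lines.

If $E\ne0$, both factors have rank $r$. Choose singular bases of $X$ in which $Y=\operatorname{diag}(\sigma_1,\dots,\sigma_r,0)$. The matrices $\xi=V_\perp A^\top$ and $\zeta=BU_\perp^\top$ determine $(U_\perp,V_\perp)$, and $V_\perp U_\perp^\top=\xi Y^\dagger\zeta$. With missing entries read as zero, the second summand equals

$$
\sum_{i\le r<j}\Big(\xi_{ji}^2+\zeta_{ij}^2-2\frac{\sigma_j}{\sigma_i}\xi_{ji}\zeta_{ij}\Big).
$$

Its kernel is spanned by the directions $\xi_{ji}=\zeta_{ij}$ with $\sigma_i=\sigma_j$. Each is generated by rotating both factors in the $(i,j)$ coordinate plane, which preserves the loss.

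**A minimizer in the ellipsoid.** Let $K=\{I\le0\}$ be flow-invariant. Bounded trajectories of an analytic gradient flow converge, by Łojasiewicz's theorem (see Absil et al., 2005). The initial points converging to a stationary point with a negative Hessian eigenvalue form a null set. This is the center-stable manifold argument of Panageas and Piliouras (2017), applied to the time-one map. Since $K$ has positive measure, it contains a minimizer $p=(A,B)$.

**Moving to the interior.** Suppose $p\in\partial K$, and let $\nu=\nabla I(p)\ne0$. The function $\psi=\langle\nabla I,\nabla\mathcal R\rangle$ is nonnegative on $\partial K$ and vanishes at $p$. The Lagrange condition gives

$$
\nabla\psi(p)=H\nu=\theta\nu,
$$

where $\theta\ge0$ because $H\succeq0$.

If $\theta=0$, then $\nu\in\ker H$. Some curve in $\mathcal M$ through $p$ therefore has velocity not orthogonal to $\nu$, and it enters the interior of $K$.

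If $\theta>0$, then $\psi$ is strictly increasing in direction $\nu$ near $p$. It is therefore positive at nearby exterior points, so all nearby stationary points lie in $K$. In particular, $I(sA,B/s)\le0$ for $s$ near $1$. This Laurent polynomial tends to infinity with $s$, so its zeros are isolated. It is therefore negative at some $s$ near $1$. ∎

## Appendix B Quadratic families when $\Gamma=0$

### B.1 Scalar targets

Normalize $X=1$. The certificate $\delta\|x\|^2+\delta^2E-4$, for $0<\delta<2$, defines strictly nested ellipsoids whose intersection lies in $\{A=B\}$. On its zero set, its value after one step is $\eta(\delta-\eta)(\delta^2-4)E^2$ (Moon, 2026, Appendix C). The only stationary point with $E\ne0$ is the origin, which is interior. Thus (A5) and (A6) hold for $\delta>\eta$.

### B.2 Width one

We verify Moon's diagonal-matching candidate in the range needed for Theorem 2. Pad $X$ with zeros to make it square; the added coordinates remain zero under GD. For $c>0$, put

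$$
R_i=\sqrt{c^2+4\sigma_i^2},\qquad T_i=R_i+c,\qquad S_i=R_i-c,
$$

$$
q_i=\frac{a_i^2+b_i^2-4\sigma_ia_ib_i/T_i}{2c},\qquad Q=\sum_iq_i .
$$

Here $a_i,b_i$ are the entries of $A,B$, and Moon's state is $\delta=4\sigma_1/T_1$. The squared semiaxes of $\{Q\le1\}$ are $T_i\pm2\sigma_i$. They increase smoothly and strictly with $c$, and $T_1-2\sigma_1\to0$ as $c\downarrow0$. This gives (A1)–(A4).

Suppose $Q(x)=1$, and set

$$
N=\|x\|^2,\quad z_i=\frac{a_i^2-b_i^2}{\sqrt{2c}},\quad z=\sum_iz_i,\quad\tau=\sum_iT_iq_i,\quad\Delta=\tau-z^2 .
$$

Then $2F=x'-Nx+zx''$, where $x'_i=2\sigma_i(b_i,a_i)$ and $x''_i=\sqrt{2c}\,(a_i,-b_i)$. Let $[\cdot,\cdot]$ be the bilinear form of $Q$. Using $S_iT_i=4\sigma_i^2$, we find

$$
[x,x']=N-\tau,\qquad[x,x'']=z,\qquad[x'',x'']=2N-2c,
$$

$$
[x',x']=\sum_iS_iT_iq_i,\qquad[x',x'']=-\sum_iS_iz_i .
$$

Put $h_i=T_iq_i-2zz_i+z^2q_i$, so that $\sum_ih_i=\Delta$. Substitution gives

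$$
2[x,F]=-\Delta,\qquad4Q(F)=\sum_iS_ih_i+\tau\Delta-(N-\tau)^2 .
$$

Each $h_i$ is nonnegative. It vanishes if $q_i=0$, and in general

$$
q_ih_i=(z_i-zq_i)^2+\left(\frac{2\sqrt{T_i}\,a_ib_i-\sqrt{S_i}\,(a_i^2+b_i^2)}{2c}\right)^2 .
$$

Hence $4Q(F)\le(S_1+T_1)\Delta=2R_1\Delta$, and

$$
Q(x+\eta F)-1=-\eta\Delta+\eta^2Q(F)\le-\eta\Big(\frac2{R_1}-\eta\Big)Q(F).
$$

This proves (A5) and (A6) whenever $\eta R_1<2$. If $\eta\sigma_1<1$, that condition holds for all sufficiently small $c$. ∎

## Appendix C Proof of Proposition 2: the quartic certificate

By (1), $W$ has compact sublevel sets. Every truncated singular value decomposition has a factorization with $D=0$, so the minimum set of $W$ is the null set $\mathcal M\cap\{D=0\}$. A polynomial has finitely many critical values. The levels just above the minimum are therefore regular, and (A1)–(A4) follow.

Write $F=(F_A,F_B)$. One gradient step changes $D$ by $\eta^2(F_A^\top F_A-F_B^\top F_B)$, which has norm at most $\eta^2\|F\|^2$. Let $\beta$ be the largest eigenvalue of $H$ along the step. Taylor's theorem gives

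$$
W(x+\eta F)-W(x)\le-\eta\|F\|^2\Big(1-\frac{\eta\beta}2-\frac\eta4\|D\|-\frac{\eta^3}8\|F\|^2\Big). \tag{8}
$$

On any fixed sublevel set, the bracket is positive for small $\eta$. This proves the second assertion.

On $\mathcal M\cap\{D=0\}$, we have $\|A\|_{\rm op}^2=\|B\|_{\rm op}^2=\sigma_1$ and $\|E\|_{\rm op}\le\sigma_1$. Each summand of (2) is then at most $2\sigma_1$ times the squared norm of its variables, so $H\preceq2\sigma_1\mathrm{Id}$. If $\eta\sigma_1<1$, the bracket in (8) is positive on a neighborhood of this compact set. That neighborhood contains all sufficiently low sublevel sets, which gives (A5) and (A6). ∎

## Appendix D Relation to prior work

**State-dependent certificates.** The closest work is Moon (2026). We take from it the axioms, the ellipsoids of Appendix B, and the idea that stationary boundary points constrain the normal of an invariant set. Moon uses that constraint to prove uniqueness among centered, exchange-symmetric scalar certificates. Step 3 extends it to corners and multi-step maps, and the remaining steps turn it into a nonexistence result. Moon also shows that the rank-one factorization certificate survives weight decay, and Theorem 4 gives the contrasting behavior when $\Gamma>0$.

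**Matrix factorization at higher rank.** The scalar-target ellipsoid is due to Liang and Montúfar (2025), who sharpened the large-step results of Wang et al. (2022). Their extension to matrices uses orthogonal initializations, for which the dynamics decouple. Section 4.1 works inside such a decoupled subspace. Du et al. (2018), Ye and Du (2021), and Zhang and Peyré (2026) prove convergence at higher rank for sufficiently small steps. MacDonald and Vidal (2026) study large steps near flat minima. Our lower bounds concern the shape of invariant sets and are compatible with these results.

**The quartic certificate.** The function $W$ is the familiar balanced objective (Tu et al., 2016; Ge et al., 2017). The second-order drift of $D$ under GD is used by Du et al. (2018). Proposition 2 combines these known ingredients to match the degree lower bound.

**Lower bounds for Lyapunov functions.** Ahmadi, Krstic and Parrilo (2011) give a stable polynomial vector field with no polynomial Lyapunov function. Ahmadi and Jungers (2016) construct switched systems that require high degree or many quadratic pieces. Those results use specially constructed systems, whereas Theorems 1 and 2 apply to every nonzero nonscalar target at every width $r\ge2$.
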